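# Efficiency in constrained location problems on geodesic spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** With Euclidean distances, the efficient locations in a closed convex set $S$ are obtained by projecting the convex hull of the demand points onto $S$. We ask which proper geodesic metric spaces have this projection property. It is shown to be equivalent to strict convexity of the balls together with one special case, that of two demand points and a feasible segment. Every surface with strictly convex balls has the property. In higher dimension the property is rigid. Suppose that the space has no cut point and contains one open set, homeomorphic to $\mathbb R^n$ with $n\ge3$, in which shortest paths do not branch. Then the property holds if and only if the balls are strictly convex and the whole space is isometric to a convex subset of Euclidean, hyperbolic or spherical $n$-space. No differentiability, curvature bound or homogeneity is assumed. The finite piecewise Euclidean complexes with the property are classified completely.

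*Keywords:* efficiency; location theory; geodesic spaces; constant curvature

## 1. The model

Let $(X,d)$ be a metric space which is *proper* (closed balls are compact) and *geodesic* (any two points are joined by a *segment*, i.e. an isometric copy of a compact interval). A set is *convex* if it contains all segments between its points, and $H(A)$ is the smallest convex set containing $A$.

We are given a nonempty finite set $A\subseteq X$ of demand points and a nonempty closed convex set $S\subseteq X$ of feasible sites. A site $y$ *dominates* a site $x$ if $d(a,y)\le d(a,x)$ for all $a\in A$, with at least one strict inequality. The undominated sites form the efficient set $E(A,S)$. For $Y\subseteq X$, let $\operatorname{proj}_SY$ be the set of sites that are closest in $S$ to some point of $Y$. We say that $X$ has the *projection property* if

$$E(A,S)=\operatorname{proj}_S H(A)\qquad\text{for all such } A \text{ and } S. \tag{P}$$

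Carrizosa, Conde, Fernández and Puerto (1993) proved (P) for Euclidean and ellipsoidal distances, the case $S=X$ being due to Kuhn (1967), and raised the question of other metrics. Planar norms were treated by Carrizosa and Plastria (1996) and by Ndiaye and Michelot (1998). Auger et al. (2026) give a version for convex quadratic objectives, in which the projection norm varies with the point. Goodwin et al. (2024) study the related weighted means in geodesic spaces.

Here $X$ has no linear structure, so that norms, networks, curved spaces and regions with obstacles are all admitted. The main result is Theorem 4: under (P), a single nonbranching open patch of dimension at least three forces constant curvature on the whole space, apart from pieces attached at single points.

Extending the terminology of Thisse, Ward and Wendell (1984), call $X$ *round* if its balls are strictly convex, in the sense that

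$$d(a,m)<\max\{d(a,x),d(a,y)\}$$

for every $a$ and every interior point $m$ of a segment from $x$ to $y$. The following facts about round spaces are immediate from the definition and properness.

* **(R1)** The segment $[x,y]$ is unique and depends continuously on $x,y$. Balls are convex, and nonempty convex sets are contractible.
* **(R2)** Along a segment, $d(a,\cdot)$ strictly decreases up to its minimizer and strictly increases afterwards.
* **(R3)** The map $\operatorname{proj}_S$ is single-valued and continuous, and it is constant on $[a,\operatorname{proj}_Sa]$.
* **(R4)** If $y\ne x$ and $d(a,y)\le d(a,x)$ for all $a\in A$, then the midpoint of $[x,y]$ is strictly closer than $x$ to every $a\in A$. In particular, efficiency and weak efficiency coincide.

In a round space there is also a continuous map $\sigma_A$ from the simplex of weights $w=(w_a)_{a\in A}$ into $X$ with

$$\sigma_A(w)\in H(\{a:w_a>0\}).$$

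It is defined by induction. For the last point $b$ of $A$, take the point at fraction $w_b$ of the way from $\sigma_{A\setminus\{b\}}(w')$ to $b$, where $w'$ consists of the other weights, normalized.

A set is *planar* if it is homeomorphic to a subset of $\mathbb R^2$. A *cut point* is a point whose removal disconnects the space. Finally, $\mathbb M^n_\kappa$ is the hyperbolic, Euclidean or spherical $n$-space of curvature $\kappa$.

## 2. Efficient points

**Lemma 1.** *If $X$ has property* (P), *then $X$ is round.*

**Proof.** Suppose that two segments from $a$ to $b$ pass through different points $x,y$ at the same distance from $a$. Then $x\in H(\{a,b,y\})$, although $y$ dominates $x$ for these demand points. This contradicts (P) with $S=X$. Hence segments are unique, and therefore convex.

If a point $a$ had two closest points $x\neq y$ in a segment $L$, then $x\in\operatorname{proj}_LH(\{a,y\})$ would be dominated by $y$. Thus $f=d(a,\cdot)$ has a unique minimizer on every segment.

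Parametrize a segment by $[0,1]$ and suppose that $f(m)\ge\max\{f(0),f(1)\}$ with $0<m<1$. The minimizers $s$ on $[0,m]$ and $t$ on $[m,1]$ differ from $m$. Say $f(s)\le f(t)$, and let $s'$ be the last point of $[s,m]$ at which $f=f(t)$. Then $s'$ and $t$ both minimize $f$ on $[s',1]$, a contradiction. ∎

The next theorem reduces (P) to a condition on four points. Statement (ii) is the form of the projection property used by Ndiaye and Michelot (1998).

**Theorem 1.** *For a proper geodesic space $X$, the following statements are equivalent:*

(i) *$X$ has property* (P).

(ii) *$X$ is round, and $E(A,S)=\operatorname{proj}_SE(A,X)$ for all $A$ and $S$.*

(iii) *$X$ is round, and $\operatorname{proj}_Lc\in E(\{a,b\},L)$ for every segment $L$ and every $c\in[a,b]$.*

(iv) *$X$ is round, and for every segment $L$ the map $\operatorname{proj}_L$ is weakly monotone along every segment.*

**Proof.** Lemma 1 and the case $S=X$ of (P) give (i)⇒(ii). The inclusion $[a,b]\subseteq E(\{a,b\},X)$ gives (ii)⇒(iii).

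If the continuous map $\operatorname{proj}_L$ is not monotone along some segment, there are $a,b$ and $c\in[a,b]$ with

$$\operatorname{proj}_La=\operatorname{proj}_Lb=y\ne x=\operatorname{proj}_Lc. \tag{1}$$

Then $y$ dominates $x$ for $\{a,b\}$. Hence (iii)⇒(iv).

Assume (iv). Let $c\in H(A)$ and $x=\operatorname{proj}_Sc$, and suppose that $y\in S$ dominates $x$. Put $L=[x,y]$. The set $\{u:\operatorname{proj}_Lu\ne x\}$ contains $A$ and is convex by (iv). It therefore contains $c$, which is absurd. Thus

$$\operatorname{proj}_SH(A)\subseteq E(A,S). \tag{2}$$

Conversely, let $x\in E(A,S)$. Put $f=\operatorname{proj}_S\circ\,\sigma_A$ and consider the closed sets

$$G_a=\{w: d(a,f(w))\le d(a,x)\},\qquad a\in A.$$

By (2), $f(w)$ is efficient for the support of $w$, so $w\in G_a$ for some $a$ with $w_a>0$. The Knaster–Kuratowski–Mazurkiewicz lemma now gives a weight $w$ belonging to all the $G_a$. By (R4), $f(w)=x$, so $x\in\operatorname{proj}_SH(A)$. ∎

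A *one-point union* of $X_1$ and $X_2$ is obtained by identifying a point of each to a single point $o$, and setting $d(x_1,x_2)=d(x_1,o)+d(o,x_2)$ for $x_i\in X_i$.

**Corollary 1.** *Property* (P) *passes to closed convex subsets and to one-point unions. It holds in every round closed convex subset of $\mathbb M^n_\kappa$.*

Roundness is automatic in the last statement if $\kappa\le0$, or if the diameter is less than $\pi/(2\sqrt\kappa)$.

**Proof.** Condition (iv) clearly passes to convex subsets.

In a one-point union, the distance from $a\in X_1$ to points of $X_2$ is $d(a,o)+d(o,\cdot)$. It increases along any segment leaving $o$ into $X_2$, so the union is round. If $L\subseteq X_1$, then $\operatorname{proj}_L$ is constant on $X_2$, and monotonicity is inherited. If $L$ passes from $X_1$ to $X_2$, identify it with an interval so that $o=0$ and $L\cap X_1\le 0$. On $X_i$ the map $\operatorname{proj}_L$ is the projection onto $L\cap X_i$. It is nonpositive on $X_1$, zero at $o$ and nonnegative on $X_2$, so it is monotone along segments passing from $X_1$ to $X_2$ as well.

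In $\mathbb M^n_\kappa$, the points strictly closer to $y$ than to $x$ form a convex open half-space. Together with (R4), this gives (iii). ∎

## 3. Planar problems

**Lemma 2.** *If $X$ has property* (P), *the convex hull of any three points is planar.*

**Proof.** By (P) and (R4), $H(\{a,b,c\})$ is the weakly efficient set, which is closed and bounded, hence compact. Consider on it the continuous map

$$x\mapsto\big(d(a,x)-d(c,x),\ d(b,x)-d(c,x)\big).$$

If two points have the same image, one of them is at least as close as the other to all of $a,b,c$. By (R4), they coincide. ∎

Write $a*K=\bigcup_{p\in K}[a,p]$. A triangle is a *tripod* if its three sides have a common point. Statements (b) and (c) below are the classical axioms of Peano and Pasch.

**Lemma 3.** *Let $X$ be round, and suppose that the convex hull of any three points is planar. Then:*

(a) *The convex hull of a triangle which is not a tripod contains a topological disk.*

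(b) *The set $a*K$ is convex whenever $K$ is convex.*

(c) *If $p\in[a,b]$ and $q\in[a,c]$, then $[b,q]\cap[c,p]\ne\emptyset$.*

**Proof.** Let $\Gamma$ be the union of the sides of the triangle $abc$. For a tripod, $a*[b,c]=\Gamma$, and the common point of the sides satisfies (c).

Otherwise, write $[a,b]\cap[a,c]=[a,a']$ and define $b',c'$ likewise. The sides of $a'b'c'$ form a Jordan curve $J$, and $\Gamma$ consists of $J$ and the three tails $[a,a']$, $[b,b']$, $[c,c']$. Regard $H(\{a,b,c\})$ as a subset of the plane, and let $D$ be the closed disk bounded by $J$.

For $p\in[b,c]$, the segment $[a,p]$ meets $[a,b]\cup[a,c]$ in an initial piece and $[b,c]$ in a final piece. Thus $[a,p]\setminus\Gamma$ is an open arc, unless $[a,p]$ contains $b'$ or $c'$, in which case it is empty. These two exceptions occur on disjoint closed subsegments of $[b,c]$, containing $b$ and $c$ respectively. On the interval between them, continuity shows that the arc is either always inside $J$ or always outside.

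The segments $[a,p]$ contract the closed path $abca$, which winds once around each point of $D\setminus\Gamma$. They must therefore cover these points. Hence the arcs are inside, and

$$a*[b,c]=\Gamma\cup D.$$

This proves (a). It also shows that, for every triangle, $a*[b,c]$ is symmetric in $a,b,c$.

To prove (b), take $p,q\in K$, $u\in[a,p]$ and $v\in[a,q]$. By symmetry, $[u,v]\subseteq a*[u,q]$ and $[u,q]\subseteq a*[p,q]$. Hence $[u,v]\subseteq a*K$.

For (c), we first check that the tails meet $D$ only at $a',b',c'$. Suppose that $u\in[a,a']\setminus\{a'\}$ lies in $D=a'*[b',c']$, say $u\in[a',r]$ with $r\in[b',c']$. Then $u$ is farther than $a'$ from both $b$ and $c$. By (R2) so is $r$, contradicting $r\in[b,c]$.

It follows that $[b,q]$ contains a path in $D$ from $b'$ to the side $[a',c']$, and $[c,p]$ contains a path in $D$ from $c'$ to the side $[a',b']$. Two such paths meet. ∎

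We can now extend the known result for round planar norms to arbitrary round surfaces, such as simple polygons with the shortest-path distance. We use the topological Radon theorem: a continuous map from a tetrahedron into $\mathbb R^2$ sends some two disjoint faces to intersecting sets (Bajmóczy and Bárány, 1979).

**Theorem 2.** *If $X$ is round and the convex hull of any four points is planar, then $X$ has property* (P). *In particular, a proper geodesic space which is a topological surface, with or without boundary, has property* (P) *if and only if it is round.*

**Proof.** Suppose that (1) occurs. We may take $L=[x,y]$. By (R3),

$$[c,x]\cap\big([a,y]\cup[b,y]\big)=\emptyset. \tag{3}$$

Apply the Radon theorem to $\sigma_{\{a,b,x,y\}}$. The four points split into two groups whose hulls meet. Up to exchanging $a$ and $b$, there are five cases. Lemma 3(b) describes the hulls in each of them.

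*Case 1: $[a,x]$ meets $[b,y]$ at a point $u$.* By Lemma 3(c), $[b,u]$ meets $[c,x]$, contrary to (3).

*Case 2: $y\in[x,p]$ with $p\in[a,b]$.* We may assume $c\in[a,p]$. By Lemma 3(c), $[a,y]$ meets $[c,x]$, contrary to (3).

*Case 3: $x\in[y,p]$ with $p\in[a,b]$.* By (R2), $p$ is strictly farther than $y$ from both $a$ and $b$, which is impossible.

*Case 4: $[a,b]$ meets $L$ at a point $p$.* If $p\ne y$, the contradiction of Case 3 recurs. If $p=y$, then $c\in[a,y]\cup[b,y]$, contrary to (3).

*Case 5: $a\in[b,z]$ with $z\in L$.* Then $a\in[c,z]$, and

$$d(c,y)\le d(c,a)+d(a,y)\le d(c,a)+d(a,z)=d(c,z).$$

Since $d(c,\cdot)$ strictly increases from $x$ to $y$, we get $z=y$. Thus $c\in[b,y]$, contrary to (3).

Theorem 1 now gives (P). For the last statement, a round surface is contractible, hence planar. ∎

## 4. Metrics with straight segments

In this section $\Omega\subseteq\mathbb R^n$ is open and convex, and $d$ is a round geodesic metric on $\Omega$ whose segments are the straight segments. It need not be proper.

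Such a metric induces the usual topology. Indeed, a $d$-ball is convex and contains an initial piece of every ray from its center, so it is an ordinary neighborhood of the center. Consequently $d(x,\cdot)$ is continuous and has a positive minimum on any small Euclidean sphere about $x$. The $d$-balls of smaller radius lie inside that sphere.

For the rest of the section, assume that $n\ge3$ and that projections onto segments are monotone along segments.

**Lemma 4.** *There is a continuous field of matrices $Q(x)$, with $\langle Q(x)v,v\rangle>0$ for $v\neq0$, such that*

$$d(a,x+tv)<d(a,x)\ \text{ for small } t>0\iff\langle Q(x)v,a-x\rangle>0. \tag{4}$$

**Proof.** Let $G(x,v)$ be the set of points $a$ satisfying the left side. By (R2), it suffices to have the inequality for one $t>0$, so the condition is open in $(a,x,v)$.

Projecting onto a short segment through $x$ in direction $v$, we see that $G(x,v)$ and its complement are convex. Moreover $x$ lies on their common boundary. Hence

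$$G(x,v)=\{a\in\Omega:\langle m(x,v),a-x\rangle>0\}$$

for a unique unit vector $m(x,v)$, and $\langle m(x,v),v\rangle>0$. Since $G(x,v)$ and $G(x,-v)$ are disjoint, $m$ is odd in $v$. The openness just noted makes $m$ continuous.

Fix $x$ and omit it from the notation. For each $a$, the vectors $v$ with $a\in G(x,v)$ form a convex cone, because balls are convex. Thus, if $m(v)\ne-m(w)$, every vector having positive products with $m(v)$ and $m(w)$ has a positive product with $m(\alpha v+\beta w)$ for $\alpha,\beta>0$. By separation,

$$m(\alpha v+\beta w)\in\operatorname{cone}\{m(v),m(w)\}. \tag{5}$$

So $m$ induces a continuous map $\bar m$ of the projective space of directions which takes collinear triples to collinear triples.

We claim that $\bar m$ is injective. Otherwise $m(v)=m(w)=e$ for some independent $v,w$, and $m=e$ on the cone they generate. Choose $z\ne0$ in their span with $\langle e,z\rangle=0$. Then $m(z)$ and $e$ are independent. The values of $m$ span $\mathbb R^n$, so there is a vector $u$ with $m(u)\notin\operatorname{span}\{e,m(z)\}$. By collinearity, $u\notin\operatorname{span}\{v,w\}$.

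By (5), the projective triangle $T$ generated by $u,v,w$ is mapped into the projective line $\ell$ through $e$ and $m(u)$. Every $z'$ near $z$ is mapped outside $\ell$. Hence $\bar m$ is constant on the intersection of $T$ with any line through such a point $z'$. Using two such points in the plane of $T$, we find that $\bar m$ is locally constant in the interior of $T$. It is then constant on $T$, contrary to the choice of $u$.

An injective continuous map of projective space into itself is onto, and the same holds for a map of one projective line into another. The fundamental theorem of projective geometry now gives an invertible matrix $Q(x)$ with $m(x,v)$ parallel to $Q(x)v$. By connectedness the factor has constant sign. We take it positive and normalize $\|Q(x)\|=1$.

If $x_k\to x$ and $Q(x_k)\to Q'$, then $Q'v$ is a nonnegative multiple of $Q(x)v$ for every $v$. Thus $Q'=Q(x)$, which proves continuity. ∎

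**Lemma 5.** *The matrices $Q(x)$ are symmetric. With $|v|_x=\langle Q(x)v,v\rangle^{1/2}$, for all nonzero $v,w$ one has, locally uniformly in $x$,*

$$\lim_{h\downarrow0}\frac{d(x,x+hv)}{d(x,x+hw)}=\frac{|v|_x}{|w|_x}. \tag{6}$$

**Proof.** By (4), a small closed ball about $a$ is a convex body with a unique supporting hyperplane at each boundary point. Its boundary is therefore a $C^1$ radial graph $x=a+r(\theta)\theta$ over the unit sphere. Along a great circle $\theta(t)$, (4) gives

$$(\log r)'=-\frac{\langle Q(x)\theta',\theta\rangle}{\langle Q(x)\theta,\theta\rangle}. \tag{7}$$

Integrate around the circle and let the radius tend to zero. The symmetric part of $Q(a)$ contributes nothing. Its skew part $N$ contributes a nonzero multiple of $\langle N\theta',\theta\rangle$, which is constant when the circle has unit speed. Hence $N=0$.

Now (7) shows that the derivative of $\log(r(\theta)|\theta|_a)$ tends to zero with the radius, locally uniformly in $a$. In other words, two short segments with a common endpoint $a$ and equal $d$-lengths have $|\cdot|_a$-lengths whose ratio tends to one.

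Let $p,q$ be positive integers with $p/q<|v|_x/|w|_x$. Divide $[x,x+hw]$ into $q$ pieces of equal $d$-length $\delta$. Lay off $p$ consecutive pieces of $d$-length $\delta$ from $x$ in direction $v$. By the previous paragraph, each of these $p+q$ pieces has $|\cdot|_x$-length $(1+o(1))h|w|_x/q$. The $p$ pieces therefore end before $x+hv$, so the quotient in (6) is eventually at least $p/q$.

The argument applies equally along any sequence $(x_k,h_k)\to(x,0)$. Exchanging $v$ and $w$ completes the proof. ∎

Formula (6) does not yet say that $d$ is Riemannian, since $d$-length along a line might be a singular measure. We exclude this by averaging translates of $d$, a device going back to Pogorelov (1979), and using the equations of Hamel (1903). We then apply Beltrami's theorem: a smooth Riemannian metric whose geodesics are straight lines has constant curvature (see Eisenhart, 1926).

**Theorem 3.** *Let $d$ be a round geodesic metric with straight segments on an open convex set $\Omega\subseteq\mathbb R^n$, $n\ge3$. If projections onto segments are monotone along segments, then $d$ is the distance of a smooth Riemannian metric. Moreover, $(\Omega,d)$ is isometric to an open convex subset, without antipodal pairs, of some $\mathbb M^n_\kappa$.*

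**Proof.** Integrating the $d$-length measures of the lines parallel to $e_1$ against transverse Lebesgue measure gives a Radon measure of full support on $\Omega$. Write it as $|e_1|_x\,\rho$. By Fubini's theorem, it is the weak limit of $h^{-1}d(x,x+he_1)\,dx$. By (6), for every $v\neq0$,

$$h^{-1}d(x,x+hv)\,dx\ \longrightarrow\ |v|_x\,\rho\qquad\text{weakly as } h\downarrow0. \tag{8}$$

Let $\eta_\varepsilon\ge0$ be a smooth mollifier. On a relatively compact open convex subset of $\Omega$, define

$$d_\varepsilon(x,y)=\int d(x-z,y-z)\,\eta_\varepsilon(z)\,dz,\qquad F_\varepsilon(x,v)=\int\eta_\varepsilon(x-y)\,|v|_y\,\rho(dy).$$

The function $F_\varepsilon$ is smooth for $v\ne0$. The function $d_\varepsilon$ is continuous, satisfies the triangle inequality and is additive along straight segments. By (8), $h^{-1}d_\varepsilon(x,x+hv)\to F_\varepsilon(x,v)$.

Thus $d_\varepsilon(x,y)$ is the $F_\varepsilon$-length of $[x,y]$. Straight segments minimize this length among polygonal paths, and hence among smooth paths. For $F=F_\varepsilon$, the Euler–Lagrange equations read

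$$\sum_jv_jF_{x_jv_i}=F_{x_i}.$$

Differentiation with respect to $v_k$ gives

$$\sum_jv_j\,\partial_{x_j}F_{v_iv_k}=F_{x_iv_k}-F_{x_kv_i}.$$

The left side is symmetric in $i,k$ and the right side is skew, so both vanish. Let $Z(x,v)$ be the Hessian of $v\mapsto|v|_x$. Letting $\varepsilon\to0$, we obtain, in the sense of distributions,

$$\sum_j v_j\,\partial_{x_j}\big(Z(\cdot,v)\,\rho\big)=0\qquad\text{for every } v\neq 0. \tag{9}$$

The trace of $Z(x,e_i)$ is continuous and positive. By (9), a small translation along $e_i$ therefore multiplies $\rho$, locally, by a continuous positive function. Composing $n$ translations, we see that the translate of $\rho$ by a small vector $t$ is $J(t,x)\rho$, with $J$ positive and jointly continuous. Averaging over $t$ gives

$$(\eta_\varepsilon*\rho)(x)\,dx=\Big(\int\eta_\varepsilon(t)J(t,x)\,dt\Big)\rho .$$

Hence $\rho$ has a continuous positive density $\rho(x)$.

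Put $g=\rho^2Q$. Then $F_\varepsilon(x,v)\to g_x(v,v)^{1/2}$ locally uniformly, so $d(x,y)$ is the $g$-length of $[x,y]$. By the triangle inequality, $d$ is the distance of the continuous Riemannian metric $g$.

By (9), the Hessian of $v\mapsto g_x(v,v)^{1/2}$ is constant as $x$ moves in direction $v$. For a unit vector $v$, its determinant on $v^\perp$ is

$$\frac{\det g_x}{g_x(v,v)^{(n+1)/2}}.$$

Consequently, for $K=(\det g)^{-2/(n+1)}g$, the value $K_x(v,v)$ is constant in direction $v$. That is,

$$\partial_iK_{jk}+\partial_jK_{ki}+\partial_kK_{ij}=0$$

in the sense of distributions. This system has constant coefficients. Its symbol multiplies a quadratic form by a nonzero linear form, and so is injective. By elliptic regularity $K$ is smooth. Since $\det K=(\det g)^{(1-n)/(n+1)}$, the metric $g$ is smooth too. By Beltrami's theorem it has constant curvature $\kappa$.

As $\Omega$ is simply connected, there is a local isometry $\Omega\to\mathbb M^n_\kappa$. It takes each segment to a geodesic arc of the same length. If $\kappa>0$, this length is less than $\pi/\sqrt\kappa$, because segments can be prolonged and do not minimize past a conjugate point. In all cases the arc is the unique shortest path between its ends, and the result follows. ∎

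## 5. Problems in higher dimension

Call $o\in X$ a *regular point of dimension $n$* if it has an open neighborhood homeomorphic to $\mathbb R^n$ in which segments do not branch. This means that, whenever two segments contained in the neighborhood share a nondegenerate initial piece, one of them contains the other.

In Lemmas 6–10, $X$ has property (P) and $o$ is a regular point of dimension $n\ge3$. In particular, Lemma 3 applies.

We need the embedding theorem of ordered geometry (Doignon, 1976; Cantwell and Kay, 1978; see Coppel, 1998). It concerns a set in which any two points are joined by a segment, ordered like a compact real interval, whose subintervals are again segments. Its hypotheses are the following.

* Statements (b) and (c) of Lemma 3 hold.
* Segments do not branch and can be prolonged.
* If $b\in[a,c]$, $c\in[b,e]$ and $b\ne c$, then $b,c\in[a,e]$.
* The set is not a line or a plane. By Radon's theorem for these geometries, it suffices that some four points cannot be split into two groups whose hulls meet.

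The conclusion is that there is a bijection onto a convex subset of a real vector space which takes segments onto straight segments.

**Lemma 6.** *A small open ball $B$ about $o$ is isometric to an open convex subset of some $\mathbb M^n_\kappa$.*

**Proof.** Take $B$ inside the given neighborhood. It is convex, and we verify the remaining hypotheses above.

If $[a,x]$ could not be prolonged beyond $x$ in $B$, then $B\setminus\{x\}$ would contract to $a$ along segments. This is impossible, since $B$ is a contractible $n$-manifold and so the $(n-1)$-st homology group of $B\setminus\{x\}$ is $\mathbb Z$.

Let $b\in[a,c]$, $c\in[b,e]$ and $b\ne c$. Let $u$ be the last point of $[c,e]$ with $c\in[a,u]$. If $u\ne e$, prolong $[a,u]$ to $[a,u']$. Then $[b,u']$ and $[b,e]$ are nested, contrary to the choice of $u$. So $u=e$.

Choose $a,b,c\in B$, none between the other two. Since segments do not branch, they do not form a tripod, and their hull contains a point $m$ lying on no side. Write $m\in[a,p]$ with $p\in[b,c]$. Then $[a,m]\cap[b,c]=\emptyset$. Also $a\notin m*[b,c]$, for $a\in[q,m]$ with $q\in[b,c]$ would give $a\in[q,p]\subseteq[b,c]$ by the previous paragraph.

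These relations and their permutations persist when $m$ is replaced by a nearby point $m'$. As $H(\{a,b,c\})$ is planar and $n\ge3$, we can take $m'$ outside it. The points $a,b,c,m'$ then admit no splitting.

Thus $B$ may be identified with a convex subset of a vector space. Its intersection with the affine hull of finitely many of its points is relatively open, because segments can be prolonged. By the remark opening Section 4, $d$ induces the usual topology on each such intersection. Invariance of domain shows that the affine hull of $B$ has dimension exactly $n$. Theorem 3 now applies. ∎

It remains to spread this structure from $B$ to the rest of $X$, where segments may branch.

Fix the isometry of Lemma 6. Consider the convex sets $W\supseteq B$ on which it extends to an isometry onto an open convex subset of $\mathbb M^n_\kappa$ without antipodal pairs. Such extensions are unique, since a point of $\mathbb M^n_\kappa$ is determined by its distances to the points of an open set. Zorn's lemma therefore provides a maximal $W$. Let $C$ be its closure in $X$.

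By central projection, regard $\mathbb M^n_\kappa$ as an open cap, an open hemisphere or the whole of the unit sphere $\mathbb S^n\subset\mathbb R^{n+1}$, with arcs of great circles as segments. In this way $C$ is identified with a convex subset of $\mathbb S^n$ whose interior is $W$.

**Lemma 7.** *There is a continuous map $\phi:X\to\mathbb S^n$ which is the identity on $C$, takes no pair of antipodal values, and maps each segment $[a,b]$ monotonically onto the shortest arc from $\phi(a)$ to $\phi(b)$.*

**Proof.** Let $c\notin B$. Since $B$ is open in $X$, for each $x\in B$ the segment $[x,c]$ begins along a great circle $\ell_x$. Its initial direction depends continuously on $x$ and $c$.

For $x,x'\in B$, the convex set $B\cap H(\{x,x',c\})$ is planar, so it lies in a great $2$-sphere. Thus the circles $\ell_x$ meet pairwise. They do not all lie in one great $2$-sphere, because $n\ge3$. Hence they all pass through one pair of points $\pm z$.

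Neither of these points lies in $B$, since the initial direction would be discontinuous there. By connectedness, all the initial directions point to the same member of the pair, which we call $\phi(c)$. Put $\phi(c)=c$ for $c\in B$. Then $\phi$ is the identity on $C$. It is continuous, because it is determined by the directions at two points of $B$ in general position.

Suppose that $\phi(a)=-\phi(b)$, so that $a,b\notin B$. Put $s=d(a,\cdot)+d(b,\cdot)$. For $x\in B$, choose $a_1\in[x,a]$ and $b_1\in[x,b]$ in $B\setminus\{x\}$. Then $x$ is interior to $[a_1,b_1]$, so the function $d(a_1,\cdot)+d(b_1,\cdot)$ is smooth near $x$ and minimal at $x$. The triangle inequality gives

$$s(y)\le s(x)+o(d(x,y))\qquad\text{as } y\to x.$$

This holds at every $x\in B$, so $s$ is constant on $B$. Take two distinct points of $B$ at equal distance from $a$, hence also from $b$. By roundness $s$ is smaller at their midpoint, a contradiction.

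Finally, let $c\in[a,b]$. Choose $x\in B$ outside the linear span of $\phi(a),\phi(b),\phi(c)$, and choose $a_1,b_1$ as above. The directions from $x$ to $a$ and $b$ are not opposite, so $x\notin[a_1,b_1]$. By Lemma 3(c), $[x,c]$ meets $[a_1,b]$ at some point $u$, and $[x,u]$ in turn meets $[a_1,b_1]$. Therefore

$$\phi(c)=\alpha\phi(a)+\beta\phi(b)+\gamma x\qquad\text{with }\alpha,\beta\ge0,$$

and $\gamma=0$ by the choice of $x$. So $\phi$ maps $[a,b]$ into the arc. It is onto by continuity, and monotone because the same holds for every subsegment. ∎

**Lemma 8.** *Let $x\in W$ and $c\notin C$, and write $[x,c]\cap C=[x,p]$. If $p\in W$, then $\phi(c)=p$.*

**Proof.** Take any $y\in B\setminus\{p\}$. Choose $y'\in[y,c]$ in $B\setminus\{y\}$, and prolong $[y,p]$ beyond $p$ to a point $q\in W$. By Lemma 3(c), $[c,p]$ meets $[q,y']$. The latter segment lies in $C$, so they meet at $p$. Hence $y'$ lies on the great circle through $y$ and $p$.

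Thus every circle $\ell_y$ passes through $p$, and $\phi(c)=\pm p$. Lemma 7 excludes the minus sign. ∎

A point $p$ of a closed convex set $K$ is the *gate* of $a$ in $K$ if $p\in[a,x]$ for every $x\in K$. In that case $p=\operatorname{proj}_Ka$.

**Lemma 9.** *On the set of points outside $K$ which have a gate in $K$, the gate is locally constant.*

**Proof.** Let $a,b$ have gates $p\ne q$. Then $q\in[p,b]$ and $d(a,q)>d(a,p)$. By (R2), $d(a,b)>d(a,p)$, so $b$ is not close to $a$. ∎

**Lemma 10.** *Every value of $\phi$ lies in the closure of $W$ in $\mathbb S^n$.*

**Proof.** Suppose that $\phi(c)$ does not. Let $\Omega$ be the union of the arcs from the points of $W$ to $\phi(c)$, with $\phi(c)$ removed. This is an open convex set without antipodal pairs, so it lies in an open hemisphere. It strictly contains $W$. The set

$$W'=(c*W)\cap\phi^{-1}(\Omega)$$

is convex by Lemmas 3 and 7, and $\phi$ maps it onto $\Omega$. We shall prove that $\phi$ is injective on $W'$. Theorem 3 then applies to $W'$, with the same curvature $\kappa$ since $B\subseteq W'$, and contradicts the maximality of $W$.

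By Lemma 8, for $x\in W$ the segment $[x,c]$ contains every point of $W$ on the arc from $x$ to $\phi(c)$. Hence the segments $[x,c]$ lying over any one arc issuing from $\phi(c)$ are nested. The fiber of $\phi|_{W'}$ over $z\in\Omega$ is therefore a subsegment

$$\Phi(z)=[z^-,z^+]$$

of one of them, where $z^+$ is the end nearer to $c$.

Every $z\in\Omega$ lies in an open two-dimensional spherical triangle $\Delta$ with vertices $x_1,x_2\in W$ and $\phi(c)$. Fix such a triangle, and regard the convex set

$$T=H(\{x_1,x_2,c\})\cap\phi^{-1}(\Delta)$$

as a subset of the plane. It is the union of the fibers $\Phi(z)$, $z\in\Delta$.

Call a great circle *thick* if its preimage in $T$ contains an open subset of the plane. The preimages of two distinct circles share at most one fiber, which is nowhere dense. So there are at most countably many thick circles. No circle through $\phi(c)$ is thick, since its preimage lies in a segment.

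Let $z\in\Delta$ and $a\in T\setminus\Phi(z)$. The hull of $a,z^-,z^+$ is mapped into the circle through $\phi(a)$ and $z$. If this circle is not thick, the three points form a tripod by Lemma 3(a). Thus:

$$\text{if the circle through }\phi(a)\text{ and }z\text{ is not thick, then } a \text{ has a gate in }\Phi(z). \tag{10}$$

Suppose that a thick circle $\ell$ exists. A point in the interior of its preimage lies on some segment $[x,c]$ with $x\in[x_1,x_2]$, and $\phi$ is constant on a piece of this segment around the point. So the interior is covered by nondegenerate fibers, and by Baire's theorem uncountably many are needed. Choose distinct $y,z\in\ell\cap\Delta$ which have nondegenerate fibers and lie on no other thick circle.

Let $T^+$ and $T^-$ be the preimages of the two open sides of $\ell$ in $\Delta$, with $T^+$ on the side of $\phi(c)$. They are convex. By (10) and Lemma 9, all points of $T^+$ have the same gate in $\Phi(z)$, and likewise for $T^-$. Testing with points of the segment $[x,c]$ that contains $\Phi(z)$ shows that these gates are $z^+$ and $z^-$ respectively.

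The points $y^\pm$ lie in the closures of $T^\pm$, so their gates in $\Phi(z)$ are $z^\pm$. The same holds with $y$ and $z$ exchanged. In particular,

$$z^-\in[y^-,z^+],\qquad y^+\in[y^-,z^+],\qquad z^+\in[y^+,z^-].$$

As $\phi$ is monotone on $[y^-,z^+]$, the point $y^+$ precedes $z^-$ there, and so $z^-\in[y^+,z^+]$. With the third relation this forces $z^-=z^+$, a contradiction.

Hence no circle is thick. For any $z\in\Delta$, (10) now shows that every point of $T\setminus\Phi(z)$ has a gate in $\Phi(z)$. This set is connected, because $\Delta\setminus\{z\}$ is a union of four consecutively overlapping convex sets, whose preimages are convex. By Lemma 9 the gate is constant on it. Both $z^-$ and $z^+$ occur as gates, so they are equal. ∎

The closest earlier results to the following theorem assume much more structure. For norms in dimension at least three, it is known that efficient points stay in the convex hull only in the ellipsoidal case (see Durier and Michelot, 1986). For smooth Riemannian manifolds, constant curvature follows from Lemma 2 by Cartan's axiom of planes. Busemann (1955) characterized the classical geometries by the flatness of bisectors, among spaces in which all geodesics can be uniquely prolonged.

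**Theorem 4.** *Let $X$ be a proper geodesic space with a regular point $o$ of dimension $n\ge3$.*

(i) *If $X$ has property* (P), *then $o$ is interior to a closed convex set $C$ which is isometric to an $n$-dimensional convex subset of some $\mathbb M^n_\kappa$. Every point of $X$ has a gate in $C$, and the gate is constant on each component of $X\setminus C$.*

(ii) *If $X$ has no cut point, then $X$ has property* (P) *if and only if it is round and isometric to a closed convex subset of some $\mathbb M^n_\kappa$.*

**Proof.** (i) Take $W$ and $C$ as above. Let $c\notin C$ and $x\in W$, and write $[x,c]\cap C=[x,p]$. By Lemma 7, $p$ lies on the arc from $x$ to $\phi(c)$. By Lemma 10, all of this arc except possibly $\phi(c)$ lies in $W$. Thus $p=\phi(c)$ if $p\notin W$, and Lemma 8 gives the same conclusion if $p\in W$.

Hence $p$ does not depend on $x$. By continuity, $p\in[x,c]$ for every $x\in C$, so $p$ is the gate of $c$. Lemma 9 gives the last assertion.

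(ii) Assume (P). If $X\ne C$, let $p$ be the gate of some point outside $C$. By Lemma 9 and (R3), the points outside $C$ with gate $p$ form a nonempty, proper, open and closed subset of $X\setminus\{p\}$. Then $p$ is a cut point. So $X=C$, and $X$ is round by Lemma 1. The converse is Corollary 1. ∎

## 6. Extensions

A connected manifold of dimension at least two has no cut point. Theorems 2 and 4 therefore give the following.

**Corollary 2.** *Let a proper geodesic space $X$ be a topological $n$-manifold, with or without boundary, $n\geq2$. If $n\ge3$, assume that it has at least one regular point. Then $X$ has property* (P) *if and only if it is round and either $n=2$ or $X$ is isometric to a closed convex subset of some $\mathbb M^n_\kappa$.*

For polyhedral spaces, which include networks and polyhedral regions with obstacles, no additional hypothesis is needed.

**Corollary 3.** *Let $X$ be a finite connected simplicial complex of Euclidean simplices, with its shortest-path metric. Then $X$ has property* (P) *if and only if it is obtained by successive one-point unions from convex Euclidean polytopes (segments included) and triangulated disks whose angle sum at each interior vertex is at least $2\pi$.*

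**Proof.** Such disks are CAT(0) spaces (see Bridson and Haefliger, 1999), hence round. Sufficiency follows from Theorem 2 and Corollary 1.

For necessity, split $X$ at its cut vertices. By Corollary 1 we may assume that $X$ is a single edge or has no cut point. It is contractible by (R1), so in dimension one it is an edge. In dimension at least three, the interior points of a simplex of largest dimension are regular, and Theorem 4 applies with $\kappa=0$.

In dimension two, suppose that three triangles share an edge. Near its midpoint choose $a,b,c$, one inside each triangle, so that $[a,b]$ and $[a,c]$ cross the edge at different points $p$ and $q$. Then $[b,q]$ and $[c,p]$ are disjoint, contrary to Lemma 3(c). So each edge lies in at most two triangles.

The link of each vertex is connected, since $X$ is simply connected and has no cut point. Thus $X$ is a compact contractible surface, that is, a disk. An interior angle sum smaller than $2\pi$ would make segments near that vertex nonunique. ∎

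Two cases are left open by these results: spaces of dimension at least three with no regular point of such a dimension, and two-dimensional spaces which are neither planar nor piecewise Euclidean. Theorem 1 and Lemmas 2 and 3 apply to both, but we have no geometrical classification for them.
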